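# INDUCTION HEAD IMPLEMENTATIONS ARE MIXTURES OF TWO CIRCUITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Induction heads let a transformer continue "$\ldots A\,B\ldots A$" with $B$. Many weight constructions produce this behavior, which leaves open whether the behavior says anything about the mechanism. We prove that it does. Take any causal softmax transformer of fixed depth whose number of heads, Lipschitz constants and inverse margin are $n^{o(1)}$, where $n$ is the context length. Outside a vanishing fraction of random prompts, success implies one of two circuits: either the earlier $A$ is routed into the key that holds $B$, or it is routed into the query that fetches $B$. The two circuits obey a quantitative law. If the key resolves $K$ bits of the token $A$ and the query resolves $Q$ bits of its position, then $K+Q\ge(1-o(1))\log n$, and every split is attained. In two-layer networks, one of the two patterns is visible in the attention map of the prompt itself. With relative positional encoding and polylogarithmic norms, a two-layer network with $o(\log n/\log\log n)$ heads must use the first circuit, and this order is optimal. The classification fails once Lipschitz constants reach $n^{O(1/L)}$ at depth $L$.

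## 1 INTRODUCTION

Induction heads are a standard example of a circuit that recurs across independently trained transformers (Elhage et al., 2021; Olsson et al., 2022). Two versions were described from the start. In the usual one, a previous-token head copies $A$ into the position of $B$, and the last position looks for a key that contains $A$. In the other, the last position attends to the earlier $A$, records where it is, and then reads the next position. We call them the *bigram circuit* and the *pointer circuit*.

Why should different models arrive at the same circuits? Anonymous (n.d.) propose an explanation by abundance: almost any first attention layer whose keys ignore position can be completed to an induction head. Abundance does not exclude other solutions, however. A network might spread the relevant information over thousands of small attention weights, or bring $A$ and $B$ to the last position separately and compare them there. To explain recurrence we need to know what all solutions have in common.

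We answer this question for transformers of moderate norm and any fixed depth. We assume nothing about how the weights were obtained. Our finding is that

> A transformer of moderate norm that performs induction contains the bigram circuit or the pointer circuit, and together they must supply $\log n$ bits of address.

**Contributions.**

- We prove that a successful network has a head that retrieves $B$ through a large attention weight, and that one of the two circuits feeds this head (Theorems 3.1 and 3.2).
- We prove the law $K+Q\ge(1-o(1))\log n$ and show that every split occurs (Theorem 3.3 and Proposition 4.1).
- For two layers, we locate the pattern in a single attention map (Theorem 3.4). We also find the order of the number of heads below which relative positional encoding forces the bigram circuit (Theorem 3.5 and Proposition 4.2).
- We show that the norm threshold for these conclusions is $n^{\Theta(1/L)}$ (Proposition 4.3).

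### RELATED WORKS

Most theory of induction heads proves sufficiency. It gives weights that perform the task, or shows that training a particular parametrization finds such weights (Bietti et al., 2023; Nichani et al., 2024; Chen et al., 2024; Wang et al., 2024). In the other direction, Sanford et al. (2024) show that a one-layer solution must have size linear in $n$. The network of Anonymous (n.d.) follows the pointer strategy. It lies outside our class, since it is unmasked and its feed-forward layer resolves differences of order $1/n$ between attention weights. We know of no earlier theorem that classifies the induction circuits of all norm-bounded networks.

The idea that networks share circuits is the universality hypothesis of Olah et al. (2020). Wen et al. (2023) characterize solutions of bounded Dyck languages in a simplified two-layer model and find very diverse attention patterns. Méloux et al. (2025) find many circuits for one behavior. Konda (2026) recovers a decoder's sublayers from its exact input-output function, whereas we use only success on one task. Urrutia et al. (2025) show that a focused head cannot be both purely positional and purely symbolic. Gur-Arieh et al. (2025) observe mixtures of positional and lexical retrieval in language models.

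Our proofs use random restrictions (Furst et al., 1984; Håstad, 1986), which Hahn (2020) applied to hard attention. The sensitivity bounds of Hahn and Rofin (2024) grow exponentially with the query-key norm. That is too costly here, because selecting one of $n$ positions takes scores of order $\log n$. The idea of planting a small pattern in a random input and asking which gates notice it comes from Rossman (2008).

## 2 PRELIMINARIES AND PROBLEM SETUP

**Notations.** We write $\log$ for the logarithm to base 2 and $e_i$ for a standard basis vector. The dictionary $\mathcal D$ has $V\ge n$ tokens. For a prompt $x\in\mathcal D^n$, the prompt $x[p\leftarrow a]$ has token $a$ written at position $p$. Constants in $O(\cdot)$ are absolute.

**Transformer.** States and values lie in normed spaces of arbitrary finite dimension.

**Definition 2.1** (Transformer and Gain). A transformer has $L$ layers of $H$ heads. The initial state $y_j^0$ is any function of $j$ and $x_j$. In layer $l$, head $h$ at position $j$ has a fixed nonempty set of keys $i\le j$, and

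$$o_j^h=\frac{\sum_i e^{s_i}\,v_i}{\sum_i e^{s_i}},\qquad s_i=s(y_j^{l-1},y_i^{l-1}),\qquad v_i=v(y_i^{l-1}),\qquad y_j^l=\Phi(y_j^{l-1},o_j^1,\dots,o_j^H).$$

The maps $s,v,\Phi$ may depend on the layer, the head and the positions involved. Each $v$ is 1-Lipschitz and has norm at most 1. For some $\beta,\lambda\ge1$, each $s$ is $\beta$-Lipschitz in each argument and each $\Phi$ is $\lambda$-Lipschitz in each argument. Every output logit is a 1-Lipschitz function of $y_n^L$. The *gain* is $G:=H\beta\lambda$.

**Remark 2.1** (Standard Architectures). Take a pre-norm transformer with a 1-Lipschitz activation and weight matrices of operator norm at most $R\ge2$. If its normalization is $R$-Lipschitz with outputs of norm at most $R$, then $G\le HR^{O(1)}$. Width enters only through $R$. Absolute encodings, rotary encodings and additive positional biases are all covered.

**Induction Task.** As in activation patching, we compare a prompt with corrupted copies.

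**Definition 2.2** (Prompts). Draw a position $I\in[n-2]$, tokens $A,A',B,B'$, and a background token for every position outside $\{I,I+1,n\}$, all independently and uniformly. Let $x^{ab}$ have $a$ at position $I$, $b$ at position $I+1$, $A$ at position $n$, and the background elsewhere. We call $x^{AB},x^{AB'}$ the *induction prompts* and $x^{A'B},x^{A'B'}$ the *corrupted prompts*. The network *succeeds* if, on $x^{AB}$, the logit of $B$ exceeds every other logit by a margin $\gamma\in(0,1]$.

**Circuits.** Fix a resolution $W>1$ and put $\tau:=W^{-5}$.

**Definition 2.3** (Edge and Route). Layer $l$ has an *edge* $j\to i$ on a prompt if one of its heads at $j$ gives $i$ attention weight at least $\tau$.

A *route* from $p\in\{I,I+1\}$ to the state $y_j^l$ is a sequence $p=j_0,\dots,j_l=j$ with the following properties, for some two of the four prompts that differ only at $p$.

- Every state $y_{j_t}^t$ differs by more than $1/W$ between the two prompts.
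- For each $t\ge1$, either $j_t=j_{t-1}$ or layer $t$ has an edge $j_t\to j_{t-1}$ on one of the two prompts.

Both prompts appear because a head can also convey information by failing to attend.

**Definition 2.4** (Address Bits). For a layer $l$ and a position $j<n$, call $y_j^{l-1}$ the *key state* and $y_n^{l-1}$ the *query state*.

- Let $2^{-K}$ be the fraction of tokens $a$ with $\|y_j^{l-1}(x^{ab})-y_j^{l-1}(x^{Ab})\|\le1/W$ for both $b\in\{B,B'\}$.
- Let $2^{-Q}$ be the fraction of positions $p\in[n-2]$ with $\|y_n^{l-1}(x^{A'B}[p\leftarrow A])-y_n^{l-1}(x^{AB})\|\le1/\beta$.

Thus $K$ measures how well the key tells $A$ from other tokens, and $Q$ measures how well the query tells $I$ from other places where $A$ might have been.

## 3 METHOD

All results in this section use one assumption.

**Assumption 3.1** (Moderate Gain). For a sufficiently large absolute constant $C_0$,

$$\gamma^{-1}\big(2^{\sqrt{\log n}}\,G\big)^{C_0L}\le W\le n^{1/20}.$$

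If $L$ is fixed and $G,1/\gamma=n^{o(1)}$, we can take $W=n^{o(1)}$. An edge then has weight $n^{-o(1)}$, compared with $1/n$ under uniform attention.

We say that *success forces* a property if the probability that the network succeeds while the property fails is $O(1/W)$. No lower bound on accuracy is needed.

### 3.1 SUCCESS FORCES ONE OF TWO CIRCUITS

**Theorem 3.1** (A Retrieving Head Exists). Success forces the existence of a layer $l$ and a position $j$, with $I<j<n$, such that layer $l$ has an edge $n\to j$ on an induction prompt and there is a route from $I+1$ to $y_j^{l-1}$.

The proof selects one such pair, taking $l$ to be the first layer at which $B$ noticeably affects the last position. We call $(l,j)$ the *retrieval site*. From now on, the key state, the query state, $K$ and $Q$ refer to it.

**Theorem 3.2** (Two Circuits). Success forces $l\ge2$ and at least one of the following.

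- **Bigram circuit.** There is a route from $I$ to the key state.
- **Pointer circuit.** There is a route from $I$ to the query state, and layer $l$ has no edge $n\to j$ on either corrupted prompt.

Routes may pass through relays. For instance, position $I+2$ may collect both $A$ and $B$ and serve as the key.

### 3.2 THE TWO CIRCUITS SHARE ONE ADDRESS

A route might carry a single bit. The next theorem says how much the two routes must carry together.

**Theorem 3.3** (Address Law). Success forces

$$K+Q\ \ge\ \log n-15\log W.$$

*Proof Sketch.*

- **Step 1.** After most positions are fixed at random, each state depends strongly on few of the remaining ones. Each head can select only a few keys, unless one of a few exceptional positions changes.
- **Step 2.** Hence a head with no information about a random pair of positions selects a key that depends on that pair with probability at most $W^{O(1)}/n$.
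- **Step 3.** Compute the query with $A$ moved to a random position, and compute the keys with $A$ replaced by a random token. This head has no information about $I$.
- **Step 4.** With probability $2^{-Q}2^{-K}$, neither the query state nor the key state notices the change, so position $j$ keeps its high score. Step 2 bounds this probability. □

Appendix A gives the full proofs.

### 3.3 TWO-LAYER NETWORKS

For two layers, one attention map suffices, with no comparison between prompts.

**Theorem 3.4** (The Pattern Is Visible). Let $L=2$. Except with probability $O(W^{-1/2})$, if the network succeeds then on $x^{AB}$ itself either

1. layer 1 has the duplicate-token edge $n\to I$, or
2. for some $j$ with $I<j<n$, layer 2 has an edge $n\to j$ and layer 1 has an edge $j\to I$.

Olsson et al. (2022) remark that pointer arithmetic is unavailable to models that keep positions out of the residual stream. This is a theorem when there are few heads.

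**Theorem 3.5** (Relative Positional Encoding). Let $L=2$, and suppose that the values of each first-layer head depend only on the token. Then success forces

$$K\ \ge\ \log n-H\log(5G)-16\log W.$$

If $(5G)^H\le n/W^{17}$, success forces the bigram circuit.

Suppose the gain and inverse margin are polylogarithmic and $H=o(\log n/\log\log n)$. Then the key state distinguishes $A$ from all but an $n^{-1+o(1)}$ fraction of the dictionary.

## 4 MATCHING CONSTRUCTIONS

The networks in this section use Euclidean norms, and $n$ is large. They are built in Appendix B.

**Proposition 4.1** (Every Mixture Occurs). Let $m_K$ divide $V$ and let $1\le m_Q\le n-2$. There is a two-layer network with $H=2$ and $G=O(\log n)$ that, except with probability $O(n/V+n/(m_Km_Q))$, succeeds with margin $1/2$ and has $K=\log m_K$ and $|Q-\log m_Q|\le1$.

Take $V$ to be a large power of two and $m_Km_Q\approx n\log n$. This attains every point of the line $K+Q=\log n$ up to $O(\log\log n)$.

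**Proposition 4.2** (Enough Heads Restore the Pointer). There is a two-layer network with position-free values, scores that see positions only through offsets, $H=O(\log n/\log\log n)$ and polylogarithmic gain, with the following property. Except with probability $O(n/V)$, it succeeds with margin $1/2$ and has no bigram circuit.

**Proposition 4.3** (Large Gain Escapes the Classification). For each $L\ge2$ there is a one-head network of gain $O(n^{3/L})$ that succeeds with margin 1 except with probability $n/V$, has neither circuit, and has $K=Q=0$.

For fixed depth and margin, Assumption 3.1 allows $G\le n^{c/L}$ with an absolute $c>0$. The threshold is therefore $n^{\Theta(1/L)}$.

## 5 CONCLUSION

For transformers of moderate gain, success at induction restricts how information flows through the network. The two circuits found by inspecting trained models, with their relays and mixtures, cover every solution.

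**Key Insights.**

- **Recurrence Does Not Depend on the Optimizer.** Any procedure that returns a successful network of moderate gain returns one containing these circuits.
- **Diversity Has a Measurable Form.** Solutions may divide the address between token and position in any proportion.
- **Architecture Can Decide the Proportion.** In two layers, position-free values and few heads put almost the whole address in the key.

**Limitations.** The results are asymptotic, and the constants are too large to give numerical guarantees for current models. We treat causal attention and independent uniform tokens. We classify routes of information, which many different weights can realize, and a network may contain both circuits redundantly. We report no experiments.

**Future Directions.** It would be useful to treat dependent text and unmasked attention. Since $K$ and $Q$ are defined by forward passes, one can also ask which split training selects.

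## REFERENCES

Anonymous. Induction head implementation across diverse transformer weight constructions. Manuscript, n.d.

A. Bietti, V. Cabannes, D. Bouchacourt, H. Jégou, and L. Bottou. Birth of a transformer: A memory viewpoint. *NeurIPS*, 2023.

S. Chen, H. Sheen, T. Wang, and Z. Yang. Unveiling induction heads: Provable training dynamics and feature learning in transformers. arXiv:2409.10559, 2024.

N. Elhage et al. A mathematical framework for transformer circuits. *Transformer Circuits Thread*, 2021.

M. Furst, J. Saxe, and M. Sipser. Parity, circuits, and the polynomial-time hierarchy. *Mathematical Systems Theory*, 17, 1984.

Y. Gur-Arieh, M. Geva, and A. Geiger. Mixing mechanisms: How language models retrieve bound entities in-context. arXiv:2510.06182, 2025.

M. Hahn. Theoretical limitations of self-attention in neural sequence models. *TACL*, 8, 2020.

M. Hahn and M. Rofin. Why are sensitive functions hard for transformers? arXiv:2402.09963, 2024.

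J. Håstad. *Computational Limitations of Small-Depth Circuits*. PhD thesis, MIT, 1986.

P. V. Konda. Identifiability of LLaMA-style decoders. arXiv:2612.02679, 2026.

M. Méloux et al. Everything, everywhere, all at once: Is mechanistic interpretability identifiable? arXiv:2502.20914, 2025.

E. Nichani, A. Damian, and J. D. Lee. How transformers learn causal structure with gradient descent. arXiv:2402.14735, 2024.

C. Olah et al. Zoom in: An introduction to circuits. *Distill*, 2020.

C. Olsson et al. In-context learning and induction heads. arXiv:2209.11895, 2022.

B. Rossman. On the constant-depth complexity of $k$-clique. *STOC*, 2008.

C. Sanford, D. Hsu, and M. Telgarsky. One-layer transformers fail to solve the induction heads task. arXiv:2408.14332, 2024.

N. Thapen. Notes on switching lemmas. arXiv:2202.05651, 2022.

F. Urrutia et al. Decoupling positional and symbolic attention behavior in transformers. arXiv:2511.11579, 2025.

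M. Wang et al. How transformers implement induction heads: Approximation and optimization analysis. arXiv:2410.11474, 2024.

K. Wen, Y. Li, B. Liu, and A. Risteski. Transformers are uninterpretable with myopic methods: A case study with bounded Dyck grammars. *NeurIPS*, 2023.

# Appendix

## A PROOFS OF RESULTS IN SECTION 3

Put

$$D:=\lceil3\sqrt{\log n}\rceil,\qquad \theta:=2^D,\qquad m:=W^6,$$

so that $\theta^{-D}\le n^{-9}$. We write $\Gamma$ for a quantity of the form $(2^{\sqrt{\log n}}G)^{O(L)}$, which may change between occurrences. We choose $C_0$ so that each of the finitely many occurrences is at most $\gamma W$. Multiplying the gain by 4 changes only the implied constants. The lemmas therefore also apply, with the same $W$, to auxiliary networks of gain at most $4G$.

We use two elementary facts. First, $\|\mathrm{softmax}(s)-\mathrm{softmax}(s')\|_1\le2\|s-s'\|_\infty$. Second, deleting keys of total weight $w<1$ from a head and renormalizing moves its output by at most $2w$.

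### A.1 AUXILIARY LEMMAS

A *restriction of rate $p$* of a Boolean cube independently leaves each coordinate free with probability $p$, and otherwise fixes it to a uniform bit. Rates multiply under composition. For a function $f$ on a subcube and a free coordinate $u$, define

$$w_u(f):=\max_\sigma\min\{1,\|f(\sigma)-f(\sigma^{\oplus u})\|\},\qquad \mathrm{Inf}(f):=\sum_uw_u(f),$$

where $\sigma^{\oplus u}$ flips coordinate $u$. Restrictions do not increase these quantities. If $F$ is $C$-Lipschitz in each argument and $C\ge1$, then $\mathrm{Inf}(F(f_1,\dots,f_k))\le C\sum_t\mathrm{Inf}(f_t)$.

**Lemma A.1** (Håstad's Switching Lemma; Thapen, 2022, Lemma 1). Fix an ordered list of conjunctions of at most $D$ literals each. After a restriction of rate $p<1/9$, except with probability $(9pD)^s$, a decision tree of height less than $s$ finds the first satisfied conjunction or reports that there is none.

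The cited lemma bounds the height of the canonical tree. That tree goes through the list in order and stops at the first satisfied conjunction, which gives the form above.

**Lemma A.2** (Thinning). Let $\mathrm{Inf}(f)\le t$ with $t\ge1$. After a restriction of rate $1/(t\theta^2)$, except with probability $e\theta^{-D}$, there is a set $J$ of fewer than $D$ free coordinates with $\sum_{u\notin J}w_u(f)\le1/2$. In particular, $\mathrm{Inf}(f)\le D$.

*Proof.* Let $Y$ be the sum of $\min\{1,\theta w_u\}$ over the coordinates left free, with $w_u$ computed before the restriction. Then $\mathbb EY\le1/\theta$. Since $\theta^c-1\le(\theta-1)c$ for $c\in[0,1]$, independence gives $\mathbb E\theta^Y\le e$. Hence $\Pr[Y\ge D]\le e\theta^{-D}$.

If $Y<D$, let $J$ consist of the free coordinates with $w_u\ge1/\theta$. The others contribute less than $D/\theta\le1/2$. □

Fix a head at some position. Call its key $j$ *competitive* for an ordered pair of inputs $(\sigma,\sigma')$ if there is a set $Z$ of at most $m$ keys with

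$$e^{s_j(\sigma)}\ \ge\ \frac1m\sum_{i\notin Z\cup\{j\}}e^{s_i(\sigma')}.$$

We allow $\sigma=\sigma'$.

**Lemma A.3** (Restricting a Transformer). Fix the last token and two candidate tokens at every other position, so that the network is a function on $\{0,1\}^{n-1}$. There is a rate $\rho\ge1/\Gamma$, independent of these tokens, such that after a restriction of rate $\rho$ the following hold except with probability $1/n$.

(a) Every state has $\mathrm{Inf}\le D$.

(b) Every head at every position has a set $\mathcal K$ of keys and a set $\mathcal J$ of coordinates, each of size at most $63m^2\theta$, with this property. If $\sigma,\sigma'$ lie in the subcube and differ in at most two coordinates, none in $\mathcal J$, then every key competitive for $(\sigma,\sigma')$ is in $\mathcal K$.

*Proof.* Initial states have $\mathrm{Inf}\le1$, and both conclusions survive further restriction. We assume (a) for layer $l-1$ and treat layer $l$ with three restrictions.

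**Step 1: scores.** Every score has $\mathrm{Inf}\le2\beta D$. Restrict at rate $1/(2\beta D\theta^2)$ and apply Lemma A.2 to all scores. Fix a head at a position, and let $J_i$ be the set obtained for $s_i$. Define $\tilde s_i$ by setting the free coordinates outside $J_i$ to zero. The remainder $r_i:=s_i-\tilde s_i$ satisfies $|r_i|\le1/2$ and $\mathrm{Inf}(r_i)\le D$.

**Step 2: races.** We use the standard representation of softmax by an exponential race. Draw independent unit exponentials $E_i$. The *time* of key $i$ at $\sigma$ is $E_ie^{-\tilde s_i(\sigma)}$. The winner $\omega(\sigma)$ is the key of least time, and its law is $\mathrm{softmax}(\tilde s(\sigma))$.

List all pairs consisting of a key $i$ and an assignment to $J_i$, in order of time. Each pair is a conjunction of fewer than $D$ literals, and the first satisfied pair names the winner. We also run a *thinned race*, in which each key takes part independently with probability $1/(m+1)$.

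Restrict at rate $1/(9D\theta)$, independently of the races. By Lemma A.1 and Markov's inequality, the following holds for each race, except with probability $n\theta^{-D}$ over the restriction. With probability at least $1-1/n$ over the race, a tree of height less than $D$ finds the first satisfied pair.

Let $\mathcal O$ be the set of keys that win somewhere on the subcube. Let $\mathcal C$ be the set of coordinates on which the first satisfied pair depends. Both have size at most $\theta/2$ when the tree is this shallow, and at most $n$ always. So in both races

$$\mathbb E|\mathcal O|\le\theta,\qquad \mathbb E|\mathcal C|\le\theta.\tag{A.1}$$

**Step 3: outputs.** Put $g_i:=(e^{r_i}v_i,\,e^{r_i})$, with the maximum norm on the pair. Then $\|g_i\|\le2$ and $\mathrm{Inf}(g_i)\le4D$. In the unthinned race, let $\bar g(\sigma):=\mathbb E\,g_{\omega(\sigma)}(\sigma)$. Flipping a coordinate outside $\mathcal C$ keeps the winner, so

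$$\|\bar g(\sigma)-\bar g(\sigma^{\oplus u})\|\le4\Pr[u\in\mathcal C]+4\sum_i\Pr[i\in\mathcal O]\,w_u(g_i).$$

Summing over $u$ and using (A.1) gives $\mathrm{Inf}(\bar g)\le20D\theta$.

The head's exact output is the first component of $\bar g$ divided by the second. The divisor is at least $1/2$ and the quotient has norm at most 1, so the output has $\mathrm{Inf}\le80D\theta$. Thus $\mathrm{Inf}(y_j^l)\le81\lambda HD\theta$. Restrict at rate $1/(81\lambda HD\theta^3)$ and apply Lemma A.2 to obtain (a).

**Step 4: competitive keys.** Use the thinned race. Let $\mathcal K$ contain the keys $i$ with $\Pr[i\in\mathcal O]\ge1/(63m^2)$. Let $\mathcal J$ contain the coordinates $u$ with $\Pr[u\in\mathcal C]\ge1/(63m^2)$. Their sizes are bounded by (A.1).

Suppose $j$ is competitive for $(\sigma,\sigma')$ with set $Z$. Consider the event that $j$ takes part, no other key of $Z$ takes part, and the time of $j$ at $\sigma$ is less than the time at $\sigma'$ of every key outside $Z\cup\{j\}$. Since $|r_i|\le1/2$, its probability is at least

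$$\frac1{e(m+1)}\cdot\frac1{1+em}\ \ge\ \frac1{21m^2}.$$

On this event, suppose the first satisfied pair is the same at $\sigma$ and $\sigma'$. Its key has the same time at both inputs, so it must be $j$, and $j\in\mathcal O$. If the pairs differ, then $\mathcal C$ contains a coordinate where $\sigma$ and $\sigma'$ differ. Therefore

$$\Pr[j\in\mathcal O]+\sum_{u:\,\sigma_u\ne\sigma'_u}\Pr[u\in\mathcal C]\ \ge\ \frac1{21m^2},$$

which proves (b).

The total rate is $\rho=(1458\,GD^3\theta^6)^{-L}$. The total failure probability is $O(LHn^2\theta^{-D})\le1/n$. □

A *random square* consists of four prompts with a common uniform background and a fixed last token. At each of the positions $I$ and $I+1$, with $I$ uniform, they take one of two independent uniform tokens. A state *moves* on a set of prompts if two of its values there are more than $1/W$ apart.

**Lemma A.4** (A Random Pair Goes Unnoticed). On a random square:

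(a) a given state moves with probability at most $\Gamma W/n$;

(b) for a given head at position $n$, the probability that some key is competitive for a pair of the prompts and has a key state that moves is at most $\Gamma W^{13}/n$.

*Proof.* Draw two independent uniform candidates at each position before $n$. Draw the restriction of Lemma A.3, a uniform point of the subcube, and an independent $I$. With probability $\rho^2$, both $I$ and $I+1$ are free. Conditioned on this, varying these two coordinates gives exactly a random square.

Suppose the conclusions of Lemma A.3 hold. For a state $y$, let $U(y):=\{u:w_u(y)>1/(2W)\}$, so that $|U(y)|\le2WD$. If $y$ moves, then $\{I,I+1\}$ meets $U(y)$. In case (b), $\{I,I+1\}$ meets $\mathcal J\cup\bigcup_{i\in\mathcal K}U(y_i)$, where $y_i$ is the key state of $i$. That set has size at most $63m^2\theta(1+2WD)$.

In either case the relevant set $U$ is independent of $I$. The required probability is at most $\rho^{-2}\big(2\max|U|/(n-2)+1/n\big)$, which gives both bounds. □

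We now return to Definition 2.2. Let $X$ be the set of positions $i<n$ at which some state moves on the four prompts. These states do not see the last token, so for them the four prompts form a random square. By Lemma A.4(a), $\mathbb E|X|\le\Gamma W\le W^2$. Hence

$$\mathcal G:=\{|X|\le W^3\}\quad\text{has probability at least }1-1/W.\tag{A.2}$$

**Lemma A.5** (Changes Follow Edges). Assume $\mathcal G$. Let $\Delta$ denote the difference between two of the four prompts, and let $\varepsilon\ge1/W$. If $\|\Delta y_j^l\|>10G\varepsilon$ and $\|\Delta y_j^{l-1}\|\le\varepsilon$, then on one of the two prompts layer $l$ has an edge $j\to i$ with $\|\Delta y_i^{l-1}\|>\varepsilon$.

Consequently, if the prompts differ only at $p$ and $\|\Delta y_j^l\|>(10G)^l/W$, there is a route from $p$ to $y_j^l$.

*Proof.* Suppose there is no such edge. A key $i$ with $\|\Delta y_i^{l-1}\|>\varepsilon$ has $i<j$, so it lies in $X$. In each head these keys have total weight at most $W^3\tau=W^{-2}\le\varepsilon$ on both prompts. Deleting them costs at most $2\varepsilon$ per prompt.

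The remaining scores differ by at most $2\beta\varepsilon$ and the remaining values by at most $\varepsilon$. So each head's output differs by at most $4\varepsilon+4\beta\varepsilon+\varepsilon\le9\beta\varepsilon$. This gives $\|\Delta y_j^l\|\le\lambda(1+9H\beta)\varepsilon\le10G\varepsilon$, a contradiction.

For the last claim, descend one layer at a time. The only initial state that differs is at $p$. □

The next lemma is the common step in Theorems 3.2–3.4. It says that a retrieval edge rarely comes from a query and a key that could both have been produced without the match at $I$.

**Lemma A.6** (Transplant). Fix $p\in[n]$ and let $a$ be a fresh uniform token. With probability at least $1-W^{14}/n$, either $\mathcal G$ fails or there are no $l$, $j<n$ and $b\in\{B,B'\}$ satisfying all of the following.

1. Layer $l$ has an edge $n\to j$ on $x^{Ab}$.
2. $\|y_n^{l-1}(x^{A'B}[p\leftarrow A])-y_n^{l-1}(x^{Ab})\|\le2/\beta$.
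3. $\|y_j^{l-1}(x^{ab})-y_j^{l-1}(x^{Ab})\|\le1/\beta$.
4. The state $y_j^{l-1}$ moves on $\mathcal S:=\{x^{aB},x^{aB'},x^{A'B},x^{A'B'}\}$.

*Proof.* Condition on $A$. Then $\mathcal S$ is a random square. Fix $l$ and a head of layer $l$, with scores $s_i$ at position $n$.

Build an auxiliary network that runs two copies of the first $l-1$ layers side by side, with the maximum norm on pairs of states. The first copy reads the input $x$. The second reads $x[p\leftarrow A]$, which only changes its embedding at $p$. Layer $l$ runs the chosen head, taking the state of position $n$ from the second copy and all other states from the first. Call its scores $s_i'$. This network has at most twice the original gain and is independent of $\mathcal S$.

By Lemma A.4(a), we may discard the event that the auxiliary state at position $n$ after layer $l-1$ moves on $\mathcal S$. Suppose that $\mathcal G$ and conditions 1–4 hold, with the edge belonging to the chosen head. The auxiliary query is then within $3/\beta$ of $y_n^{l-1}(x^{Ab})$ throughout $\mathcal S$. By condition 3,

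$$s_j'(x^{ab})\ge s_j(x^{Ab})-4.$$

By condition 2 and the definition of $X$, every key $i\notin X$, including $i=n$, satisfies

$$s_i'(x^{A'B})\le s_i(x^{Ab})+4.$$

Condition 1 now gives

$$e^{s'_j(x^{ab})}\ \ge\ e^{-8}\tau\sum_{i\notin X\cup\{j\}}e^{s'_i(x^{A'B})}.$$

Since $e^{-8}\tau\ge1/m$ and $|X|\le m$, the key $j$ is competitive. Its state moves by condition 4. Lemma A.4(b) and a union bound over the $HL$ heads bound the total probability by $\Gamma W^{13}/n\le W^{14}/n$. □

### A.2 PROOFS OF RESULTS IN SECTIONS 3.1 AND 3.2

Put $\varepsilon_l:=3(10G)^l/W$. Assumption 3.1 gives $\varepsilon_L<\min\{\gamma/2,1/\beta\}$.

*Proof of Theorem 3.1.* Let $\Delta$ compare the two induction prompts. The token $B$ is independent of $x^{AB'}$, so it is the top prediction on that prompt, with ties broken in a fixed order, with probability $1/V$. Otherwise success changes some difference of two logits by at least $\gamma$. Hence $\|\Delta y_n^L\|\ge\gamma/2>\varepsilon_L$.

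Let $l$ be the least layer with $\|\Delta y_n^l\|>\varepsilon_l$. Then $l\ge1$ and

$$\|\Delta y_n^{l-1}\|\le\varepsilon_{l-1}\le1/\beta.\tag{A.3}$$

On $\mathcal G$, Lemma A.5 gives an edge $n\to j$ on an induction prompt $x^{Ab}$ with

$$\|\Delta y_j^{l-1}\|>\varepsilon_{l-1}.\tag{A.4}$$

Here $j<n$ by (A.3), and $j>I$ by causality. Lemma A.5 also gives the route from $I+1$. □

Whenever such $l$ and $j$ exist, we define the retrieval site by taking the least $j$. **This definition does not involve $A'$.** Let

$$N:=\big\{a:\ \|y_j^{l-1}(x^{ab})-y_j^{l-1}(x^{Ab})\|\le\varepsilon_{l-1}/3\ \text{ for both }b\in\{B,B'\}\big\},\qquad \nu:=|N|/V.$$

Set $N=\emptyset$ when the site is undefined. Since $\varepsilon_{l-1}/3\ge1/W$, we have $\nu\ge2^{-K}$ whenever it is defined. Every $a\in N$ satisfies condition 3 of Lemma A.6, and also condition 4, by (A.4) and the triangle inequality. Finally, $A'$ is independent of $N$, so

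$$\Pr[A'\in N,\ \nu\le1/W]\le1/W.\tag{A.5}$$

*Proof of Theorem 3.2.* Assume $\mathcal G$ and that the site is defined. If $A'\notin N$, then changing position $I$ moves the key state by more than $(10G)^{l-1}/W$. Lemma A.5 gives the bigram circuit.

Suppose $A'\in N$. By (A.5), we may assume $\nu>1/W$. Consider the event that, in addition,

$$\|y_n^{l-1}(x^{A'B})-y_n^{l-1}(x^{AB})\|\le1/\beta.\tag{A.6}$$

By (A.3), condition 2 of Lemma A.6 then holds with $p=n$. A fresh $a$ lies in $N$ with probability more than $1/W$, and then all four conditions hold. So this event has probability at most $W^{15}/n\le1/W$. When (A.6) fails, Lemma A.5 gives a route from $I$ to the query state.

Since $A'\in N$, the key state moves between the two corrupted prompts. An edge $n\to j$ on either of them would make $j$ competitive. By Lemma A.4(b), applied to $\mathcal S$ and all heads at $n$, this has probability at most $W^{14}/n$. We obtain the pointer circuit.

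In either case $l\ge2$, because the initial states at $j$ and $n$ do not depend on position $I$. □

*Proof of Theorem 3.3.* Draw $p$ uniformly from $[n-2]$ and $a$ uniformly from $\mathcal D$, independently of everything else. Condition on all the variables of Definition 2.2, and suppose the site is defined.

With probability $2^{-Q}$, the position $p$ is one of those counted in Definition 2.4. Condition 2 of Lemma A.6 then holds by (A.3). Independently, $a\in N$ with probability $\nu$. Averaging Lemma A.6 over $p$ gives

$$\mathbb E\big[\mathbb 1_{\mathcal G}\,\nu\,2^{-Q}\big]\le W^{14}/n,$$

where the integrand is zero if the site is undefined. By Markov's inequality and (A.2), success forces

$$\nu\,2^{-Q}\le W^{15}/n.\tag{A.7}$$

The theorem follows from $\nu\ge2^{-K}$. □

### A.3 PROOFS OF RESULTS IN SECTION 3.3

*Proof of Theorem 3.4.* Deleting a key gives the following fact.

(F) Let two prompts differ only at $p\ne j$. If all first-layer heads at $j$ give $p$ weight less than $w<1$ on both, then $y_j^1$ differs by at most $4Gw$.

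We first enlarge the network. Append $e_{x_i}$ to the embedding at each position $i$. Give each first-layer head a twin with the same scores and with values $e_{(i,x_i)}$. Let $y_j^1$ also store $e_{x_j}$ and the twins' outputs. Use the $\ell_1$ norm on each new component and the maximum across components. Edges and logits are unchanged, and the gain at most doubles. We use this network and its parameters from now on.

Call an induction prompt *unexplained* if the network answers it with margin $\gamma$ but neither pattern of the theorem appears on it. Let $\mathcal F$ be the event that $B\ne B'$ and both induction prompts are unexplained. Given everything else, $B$ and $B'$ are independent and identically distributed, so

$$\Pr[x^{AB}\text{ is unexplained}]^2\le\Pr[\mathcal F]+1/V.$$

It suffices to prove $\Pr[\mathcal F]=O(1/W)$. On $\mathcal F$, we may assume $\mathcal G$ and that the retrieval site is $(2,j)$, with its edge on $x^{Ab}$.

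**The query.** The position $I$ is independent of $x^{A'B}$. So layer 1 has an edge $n\to I$ on that prompt with probability at most $H/(\tau(n-2))\le1/W$. There is no such edge on $x^{AB}$, which is unexplained. By (F) and (A.3), we may assume condition 2 of Lemma A.6 with $p=n$.

**The key.** Call a position $i<n$ *exposed* if $i=I+1$, or if there are a first-layer head at $i$ and a token $b'\in\{B,B'\}$ such that, for every token $a$, the head gives $\{I,I+1\}$ total weight at least $2/W$ on $x^{ab'}$. Exposure does not depend on $A$. Taking $a=A'$ and using that $I$ is independent of $x^{A'b'}$, the expected number of exposed positions is at most $1+2HnW/(n-2)\le W^2$.

The position $j$ is exposed. Indeed, if $j\ne I+1$, then (A.4) and (F) give a head at $j$ with weight at least $2/W$ on $I+1$, on some $x^{Ab'}$. Changing the token at $I$ changes only the score of $I$, so the weight of the pair stays at least $2/W$.

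Let $M_{i,b}$ be the set of tokens $a$ for which layer 1 has no edge $i\to I$ on $x^{ab}$. For $i<n$ this set does not depend on $A$ either. Hence the probability that $A\in M_{i,b}$ and $|M_{i,b}|<2V/W^3$, for some exposed $i$ and some $b$, is at most $4/W$. Since $x^{Ab}$ is unexplained, $A\in M_{j,b}$. We may therefore assume $|M_{j,b}|\ge2V/W^3$.

**The transplant.** A fresh token $a$ now lies in $M_{j,b}\setminus\{A'\}$ with probability at least $W^{-3}$. For such $a$, condition 3 of Lemma A.6 follows from (F).

Condition 4 holds as well. If $j=I+1$, its state stores $e_B$ or $e_{B'}$. Otherwise a twin's output on $x^{ab'}$ has mass at least $2/W$ on the coordinates $(I,a)$ and $(I+1,b')$, and both vanish at the opposite corner of $\mathcal S$.

By Lemma A.6, the remaining part of $\mathcal F$ has probability at most $W^{17}/n\le1/W$. □

*Proof of Theorem 3.5.* By Theorem 3.2, we may assume $l=2$. Condition on $x:=x^{A'B}$. Then $I$ is uniform and $x^{AB}=x[I\leftarrow A]$. Let $o^h$ be the output of first-layer head $h$ at $n$ on $x$, and let $v^h(A)$ be its value for the token $A$.

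Call $p\in[n-2]$ *quiet* if every such head gives it weight at most $1/(8G)$ on $x$. All but $8GH$ positions are quiet. For quiet $p$, let $\alpha_h(p)$ be the weight of $p$ on $x[p\leftarrow A]$. Deleting key $p$ shows that the head's output on this prompt is within $1/(4G)$ of

$$\alpha_h(p)\,v^h(A)+(1-\alpha_h(p))\,o^h.$$

Group the quiet positions by the vector $(\lfloor4G\alpha_h(p)\rfloor)_{h\le H}$. There are at most $(5G)^H$ groups. Within a group, each head's output varies by at most $1/G$, so the query state varies by at most $\lambda H/G=1/\beta$.

Except with probability $O(1/W)$, the position $I$ is quiet and its group contains at least a fraction $1/(W(5G)^H)$ of $[n-2]$. Then $2^{-Q}\ge1/(W(5G)^H)$, and (A.7) gives

$$2^{-K}\le\nu\le W^{16}(5G)^H/n.$$

This is the first claim. If $(5G)^H\le n/W^{17}$, then $\nu\le1/W$. By (A.5) we may assume $A'\notin N$, which gives the bigram circuit. □

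## B PROOFS OF RESULTS IN SECTION 4

Vectors that enter an inner product or a value are first projected onto the unit ball. This changes nothing on actual prompts and makes the maps globally Lipschitz. Unspecified heads attend to their own position and are ignored.

*Proof of Proposition 4.1.* We run coarse versions of the two circuits of Olsson et al. (2022) together. Let $f:\mathcal D\to[m_K]$ have fibers of equal size, and embed $x_i$ as $(e_{x_i},e_{f(x_i)})$.

In layer 1, each position $2\le j<n$ attends only to $j-1$ and stores $(e_{x_j},e_{f(x_{j-1})})$. A second head at $n$ has keys $i\le n-2$, scores $3\ln n\,\langle e_{x_n},e_{x_i}\rangle$ and values $e_{i\bmod m_Q}$. Position $n$ stores $e_{f(x_n)}$ and this head's output $u$.

In layer 2, position $n$ has keys $2\le j<n$, values $e_{x_j}$ and scores

$$3\ln n\,\big(\langle e_{f(x_n)},e_{f(x_{j-1})}\rangle+u_{(j-1)\bmod m_Q}\big).$$

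The output is the logit vector. The gain is $O(\log n)$.

Except with probability $O(n/V)$, the tokens $A,A',B,B'$ are distinct and absent from the background. Then $u_{I\bmod m_Q}\ge1-n^{-2}$ on the induction prompts. Except with probability $O(n/(m_Km_Q))$, neither induction prompt has another position $i\le n-2$ with $i\equiv I\pmod{m_Q}$ and $f(x_i)=f(A)$.

Every key other than $I+1$ then has weight $O(n^{-3})$. So the network succeeds and the retrieval site is $(2,I+1)$. The tokens counted by $K$ form the fiber of $A$, and the positions counted by $Q$ form the residue class of $I$. □

*Proof of Proposition 4.2.* Let $g=\lceil\log n\rceil$ and $H=\lceil\log n/\log g\rceil$. For an offset $d<n$ with base-$g$ digits $d_1,\dots,d_H$, put $\alpha_h(d):=(1+d_h)/(g+1)$.

Embed $x_i$ as $e_{x_i}$. First-layer head $h$ at $j\ge2$ has keys $i<j$, values $e_{x_i}$ and scores

$$\langle e_{x_j},e_{x_i}\rangle\,\ln\frac{(n-2)\,\alpha_h(j-i)}{1-\alpha_h(j-i)}.$$

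Position $j$ stores $e_{x_j}$ and the numbers $u_h:=\langle o_j^h,e_{x_j}\rangle$.

Suppose $A,A',B,B'$ are distinct and absent from the background. On the induction prompts, position $n$ then has $u_h=\alpha_h(n-I)$. In layer 2, give each key $2\le i<n$ the value $e_{x_i}$ and the score

$$-3(g+1)\ln n\sum_h|u_h-\alpha_h(n-i+1)|.$$

This is zero for $i=I+1$ and at most $-3\ln n$ otherwise. Using the output as the logit vector, the network succeeds, with retrieval site $(2,I+1)$. The key state is $(e_{x_{I+1}},0)$ on all four prompts, so no route reaches it from $I$. The gain is $O(gH^2\log n)$. □

*Proof of Proposition 4.3.* Let $t=\lfloor L/2\rfloor\ge L/3$ and $g=\lceil n^{1/t}\rceil$. Embed $x_i$ as $n^{-1/2}e_{(i,x_i)}$. All scores are zero, and values are the states themselves.

In layer $s<t$, each position $j<n$ attends to the positive positions among $j-2ug^{s-1}$, $0\le u<g$. Its new state is the head's output multiplied by the number of keys. This is the sum of the embeddings at the positive positions $j-2u$ with $0\le u<g^s$. Position $n$ keeps its embedding.

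In layer $t$, position $n$ attends to the positive positions among $n-1-2ug^{t-1}$ and $n-2-2ug^{t-1}$, $0\le u<g$. Their states cover every earlier position exactly once. So for two distinct prompts, the arguments of the update at $n$ are at distance at least $\sqrt{2/n}/(2g)$.

Let that update output $n^{-1/2}e_c$, where $c$ follows the most recent earlier occurrence of $x_n$, or zero if there is none. This map is $2g$-Lipschitz on its finite domain, and Kirszbraun's theorem extends it to the whole Euclidean space with the same constant.

Each remaining layer multiplies the state at $n$ by $n^{1/(2(L-t))}\le n^{1/L}$. The final state is $e_c$ and the gain is $O(n^{3/L})$. We have $c=B$ whenever $A$ occurs only at $I$ and $n$, which fails with probability at most $n/V$.

Position $n$ attends to other positions only in layer $t$, where its query depends only on $x_n$. Each key state depends on positions of a single parity, so a key that depends on $I+1$ does not depend on $I$. Hence neither circuit is present and $K=Q=0$. □
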